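# Nearly minimax Wasserstein estimation and trajectory prediction for covariate-adjusted functional data with arbitrary numbers of observations per curve

Claude

*Autonomous unpublished manuscript*

**Keywords:** Covariate adjustment, Functional data, Minimax rate, Trajectory prediction, Wasserstein distance, Weighing schemes

**Abstract**

Covariate-adjusted mean and covariance functions are used to describe the distribution of trajectories at a given covariate value and to predict individual trajectories. We determine the minimax rates of both tasks, up to logarithmic factors, for arbitrary numbers $m_i\ge2$ of observations per curve. The losses are the squared Wasserstein distance between the associated Gaussian laws and the regret against the oracle linear predictor. We assume sub-Gaussian curves and errors, independent sampling times with a known density, an interior covariate value, and known Hölder smoothness, of any order in time and of order at most two in the covariate. For $n$ curves with $N$ observations each, $d$ covariates and smoothness two, the Wasserstein rate is $n^{-4/(4+d)}+n^{-8/(4+5d)}+(nN^2)^{-8/(28+5d)}$. Up to logarithms, the regression rate $n^{-4/(4+d)}$ therefore requires $N\gtrsim n^{23/20}$ when $d=1$, and it is unattainable for every $N$ when $d\ge2$. The upper bounds are attained by an explicit procedure whose weighing scheme varies with the resolution level.

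## 1. Introduction

Most methods for functional data start from estimates of the mean and covariance functions. Their convergence rates, from sparse to dense sampling, were studied by Yao *et al.* [26], Li and Hsing [11], Cai and Yuan [1] and Zhang and Wang [27,28]. Recent minimax results include those of Gupta and Sriperumbudur [8], who allow unequal numbers of observations, and Yan and Yao [24], who treat principal components.

When covariates are recorded, both functions may depend on them; see Cardot [3], Jiang and Wang [9] and Liebl [12]. Yan *et al.* [25] obtained uniform rates for covariate-adjusted local linear smoothers with general subject weights and unequal numbers of observations. They asked for optimal rates in this framework and for its extension to subsequent analyses. Their motivation is realistic modeling of trajectories, and both of their applications compare fitted curves with the curves of individual subjects.

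Uniform rates do not settle how well trajectories can be modeled. Generating a curve uses a square root of the covariance operator, and predicting a curve uses an inverse. Both operations are sensitive to small eigenvalues. The natural loss for the first task is the Procrustes, or Wasserstein, distance [5,13,15]. For the second, the benchmark is the best linear predictor of Yao *et al.* [26].

The closest work on these tasks is that of Gajardo *et al.* [4]. Without covariates, they bound the errors of predicted scores and predictive distributions. Their results for a densely observed new subject require distinct eigenvalues, and the uniform estimation error multiplied by that subject's number of observations must vanish. Upper bounds for related prediction problems appear in [10,18], and [14] studies conditional generative learning under Wasserstein loss. We know of no matching upper and lower bounds for either task in the framework of [25].

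We consider the model

$$Y_{ij}=X_i(T_{ij})+\sigma(T_{ij},Z_i)\varepsilon_{ij},\qquad j=1,\dots,m_i,\quad i=1,\dots,n, \tag{1}$$

where the $m_i\ge2$ are arbitrary fixed integers. The times $T_{ij}\in[0,1]$ have a known density $f$, and the covariates $Z_i\in[0,1]^d$, $d\ge1$, have an unknown density. Given $Z_i=z$, the sub-Gaussian process $X_i$ has mean $\mu(t,z)$ and covariance $G(s,t,z)$. The unknown functions $\mu$, $G$ and $\sigma^2$ have Hölder smoothness $a>0$ in time and $0<b\le2$ in the covariate. The smoothness used in [25] corresponds to $a=b=2$, with $d=1$. We impose no rank condition, eigengap or lower bound on the eigenvalues of $G$.

At an interior covariate value, we find both minimax rates up to logarithmic factors. The sampling plan enters only through

$$\mathcal I(r,K)=\sum_{i=1}^n(m_i\wedge r^{a+1})(m_i\wedge K^{a+1}), \tag{2}$$

where $r\le K$ are resolution levels. The summands in (2) are also the subject weights that attain the rates. The resulting phase transitions differ greatly from those for the covariance function itself. For $a=b=2$ and $d=1$, the covariance smoother of [25] reaches its dense rate at about $n^{1/5}$ observations per curve. The Wasserstein risk keeps improving until about $n^{23/20}$. The prediction regret for an equally observed new subject has transitions at $n^{3/4}$ and $n^{4/3}$.

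Section 2.1 describes the procedure and Section 2.2 states the results. Section 3 works out particular sampling designs, and Section 4 discusses limitations. Conditions and proofs are in the Appendix.

## 2. Methodology

### 2.1. Estimation procedure

Fix $0<\delta\le1/2$ and $z\in[\delta,1-\delta]^d$. A function written without its covariate argument is evaluated at $z$. Let $\|\cdot\|$ be the norm of $L^2(f)$. For operators, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{\rm op}$ are the trace, Hilbert–Schmidt and operator norms, and $(x\otimes y)u=\langle y,u\rangle x$.

The first loss is

$$d_W^2(\widehat\mu,\widehat G)=\|\widehat\mu-\mu\|^2+\inf\{\|A_1-A_2\|_2^2:\ A_1A_1^*=\widehat G,\ A_2A_2^*=G\}.$$

This is the squared 2-Wasserstein distance between the Gaussian laws $N(\widehat\mu,\widehat G)$ and $N(\mu,G)$ on $L^2(f)$ [5,13].

For the second loss, an independent subject with covariate $z$ and curve $X_0$ supplies $m\ge1$ observations $(T_{0j},Y_{0j})$ from (1). Let $X^\circ$ be the best affine predictor of $X_0$ from the $Y_{0j}$, given the times and the true $\mu,G,\sigma$. The regret of a predictor $\widehat X$ is

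$$\operatorname{Reg}_m(\widehat X)=E\|\widehat X-X_0\|^2-E\|X^\circ-X_0\|^2 .$$

It equals $E\|\widehat X-X^\circ\|^2$ if $\widehat X$ is affine in the $Y_{0j}$ or if the model is Gaussian.

The levels $r,k,K$ always range over $\{1,2,4,\dots\}$. Let $r_m$ be the smallest level with $r_m^{a+1}\ge m$, and put

$$\gamma=\frac{2b}{2b+d},\qquad \kappa(r,K)=\min\{K^{-2a},\,K^{-a}r^{-a-1}\},$$

$$\eta_m^2=\max_{r_m\le r\le K}\min\left\{\kappa(r,K),\ \left(\frac{rK}{\mathcal I(r,K)}\right)^{\gamma}\right\}. \tag{3}$$

For a given $m$, set $\lambda=\log(3nm)$, $\eta^2=\lambda^3\eta_m^2$ and $h=\delta\eta^{1/b}$. Call $(r,K)$ *active* if $r_m\le r\le K$ and $\kappa(r,K)>\eta^2$. Steps 1–3 assume that an active pair exists, that is, $\eta^2<r_m^{-2a-1}$. Let $K_*$ be the largest $K$ for which $(r_m,K)$ is active. For $r_m\le k\le K\le K_*$, let $r(k,K)$ be the largest $r\le k$ for which $(r,K)$ is active.

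**Step 1: weights.** For an active pair, let $\omega_i$ be the $i$th summand in (2). Consider the $2^d$ axis-parallel cubes $O$ of side $h$ with a vertex at $z$. Let $S_O=\sum_{Z_i\in O}\omega_i$ and $\bar Z_O=S_O^{-1}\sum_{Z_i\in O}\omega_iZ_i$. There is one $\bar Z_O$ in each orthant about $z$, so no hyperplane strictly separates them from $z$. Choose convex coefficients $p_O$ with $\sum_Op_O\bar Z_O=z$, and put

$$w_i^{r,K}=p_O\,\omega_i/S_O\quad\text{for }Z_i\in O.$$

All other subjects receive weight zero. If a cube is empty, all weights are set to zero.

The weight per pair of observations is of order $\omega_i/m_i^2$, up to normalization. In the terminology of [27], this is the OBS scheme for $m_i\le r^{a+1}$ and the SUBJ scheme for $m_i\ge K^{a+1}$. In between, it is proportional to $1/m_i$.

**Step 2: second moments.** To handle the mean and covariance together, add a point $*$ to $[0,1]$, set $X_i(*)=1$, and use the measure $\nu=\delta_*+f(t)\,dt$. Define

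$$M(s,t,z)=E\{X_i(s)X_i(t)\mid Z_i=z\},\qquad V(t,z)=M(t,t,z)+\sigma^2(t,z).$$

Let $q=2\lceil a\rceil+1$, and let $\mathcal V_k$ be the piecewise polynomials of degree less than $q$ on $k$ equal cells of $[0,1]$. Let $P_k$ be the orthogonal projection of $L^2(\nu)$ onto $\mathbb R\oplus\mathcal V_k$. Put $Q_{r_m}=P_{r_m}$, and $Q_k=P_k-P_{k/2}$ for $k>r_m$. We identify these operators with their kernels.

Split the observations of subject $i$ into sets $J_i,J_i'$ of sizes $\lfloor m_i/2\rfloor$ and $\lceil m_i/2\rceil$. For $t\in[0,1]$, let

$$x_{ik}(t)=\frac1{|J_i|}\sum_{j\in J_i}Q_k(t,T_{ij})Y_{ij},\qquad y_{ik}(t)=\frac1{m_i}\sum_{j=1}^{m_i}Q_k(t,T_{ij})Y_{ij}^2 .$$

Set $x_{ik}(*)=1\{k=r_m\}$, and define $x_{ik}'$ in the same way from $J_i'$. For $r_m\le k\le K\le K_*$, form

$$S_{Kk}=\sum_iw_i^{r(k,K),K}\,x_{iK}\otimes x_{ik}' .$$

If $k=r_m$, let $\widehat M_{Kk}=S_{Kk}$. Otherwise, let $\widehat M_{Kk}$ be the singular value decomposition of $S_{Kk}$ truncated at rank $q\,r(k,K)$. Finally, put

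$$\widehat M=\sum_{k<K}(\widehat M_{Kk}+\widehat M_{Kk}^*)+\frac12\sum_K(\widehat M_{KK}+\widehat M_{KK}^*),\qquad \widehat V=\sum_K\sum_iw_i^{r_m,K}y_{iK}. \tag{4}$$

Blockwise covariance estimation has precedents such as [2]. The rank truncation uses the fact that positive definiteness accelerates the spectral decay of a smooth kernel; compare Reade [16].

**Step 3: prediction.** To predict at $t$, put $t_j=T_{0j}$ for $1\le j\le m$ and $t_{m+1}=t$. Form the symmetric matrix $\widetilde\Sigma$, indexed by $0,\dots,m+1$, with entries

$$\widetilde\Sigma_{00}=m\widehat M(*,*),\quad \widetilde\Sigma_{0j}=\sqrt m\,\widehat M(*,t_j),\quad \widetilde\Sigma_{jj}=\widehat V(t_j),\quad \widetilde\Sigma_{jl}=\widehat M(t_j,t_l)$$

for distinct $j,l\ge1$. Let $c_0=1/(5L^3)$, where $L$ is the constant in the conditions. Let $\varphi(x)=1/(x\vee c_0)$ and $\widehat\Omega=\varphi(\widetilde\Sigma)$, with $\varphi$ applied to the eigenvalues. The predictor is

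$$\widehat X(t)=-\frac{\sqrt m\,\widehat\Omega_{m+1,0}+\sum_{j=1}^m\widehat\Omega_{m+1,j}Y_{0j}}{\widehat\Omega_{m+1,m+1}\vee c_0}. \tag{5}$$

If no pair is active, set $\widehat M=0$ and use only the new subject:

$$\widehat X(t)=\sum_{j=1}^m\Pi_{m+1,j}Y_{0j}. \tag{6}$$

Here $\Pi$ is the orthogonal projection of $\mathbb R^{m+1}$ onto the vectors of values of $\mathcal V_{r_m}$ at $t_1,\dots,t_{m+1}$. Including the prediction point in the design follows Vovk [23].

**Step 4: the conditional law.** Write $\widehat M^{(m)}$ for the estimate $\widehat M$ at scale $m$, and let $m$ range over $1,2,4,\dots$. Put $b_1=2L^2$, $b_m=2/m$ for $m\ge2$, and

$$\Phi_m(x)=\{(x\vee m^{-1})\wedge b_m\}^{1/2}-m^{-1/2},\qquad \widehat A=\sum_m\Phi_m(\widehat M^{(m)}).$$

We show below that only scales $m<n^{a+1}$ contribute. Since $\sum_m\Phi_m(x)=\sqrt x$ on $[0,2L^2]$, the operator $\widehat A$ estimates $M^{1/2}$.

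Let $e_*$ be the indicator of $*$, and let $\widehat u=\widehat Ae_*/\|\widehat Ae_*\|$, with the norm taken in $L^2(\nu)$. Take $\widehat u=e_*$ if $\widehat Ae_*=0$. The final estimates are the restrictions to $[0,1]$ of

$$\widehat\mu=\widehat A\widehat u,\qquad \widehat G=\widehat A(I-\widehat u\otimes\widehat u)\widehat A . \tag{7}$$

Assembling a law from denoisers at many noise levels is also the principle behind score-based generative models [19].

### 2.2. Asymptotic results

Let $\mathcal P$ be the class of models satisfying (A1)–(A4) in the Appendix. The bounds below hold for all $n$ and all $m_1,\dots,m_n\ge2$. The constants $c,C>0$ depend only on $a,b,d,L,\delta$.

**Theorem 1.** *Define*

$$W_n=\max_K\min\left\{K^{-a},\ K^{a+1}\left(\frac{K^2}{\sum_{i=1}^n(m_i\wedge K^{a+1})^2}\right)^{\gamma}\right\}.$$

*Then*

$$cW_n\le\inf_{\widehat\mu,\widehat G}\ \sup_{\mathcal P}E\,d_W^2(\widehat\mu,\widehat G)\le C\log^7(3n)\,W_n .$$

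*The estimator (7) attains the upper bound. The lower bound holds for Gaussian models with $\mu=0$ and $\sigma=1$. For these models it remains valid when the estimate may be any probability law on $L^2(f)$, with squared 2-Wasserstein loss.*

**Theorem 2.** *Let $R_m=m\eta_m^2$, with $\eta_m$ as in (3). For every $m\ge1$,*

$$cR_m\le\inf_{\widehat X}\ \sup_{\mathcal P}\operatorname{Reg}_m(\widehat X)\le C\log^5(3nm)\,R_m .$$

*The infimum is over all predictors, linear or not. The predictor (5)–(6) attains the upper bound. Moreover,*

$$W_n/2\le\sup_{m\ge1}R_m\le W_n. \tag{8}$$

By (8), estimating the conditional law is as hard, up to logarithms, as the hardest of the prediction problems. The proof also shows that (6) always has regret $O(m^{-a/(a+1)})$. When $R_m$ has this order, no use of the other subjects improves the order of the worst-case regret.

## 3. Particular sampling designs

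Throughout this section, $a=b=2$.

### 3.1. Estimating the conditional law

Suppose $m_i\asymp N$ for all $i$. The second entry of the minimum defining $W_n$ is then of order

$$\max\{K^{3-4\gamma}n^{-\gamma},\ K^{3+2\gamma}(nN^2)^{-\gamma}\}.$$

Maximizing the minimum of each term and $K^{-2}$ over $K\ge1$ gives

$$W_n\asymp n^{-4/(4+d)}+n^{-8/(4+5d)}+(nN^2)^{-8/(28+5d)}. \tag{9}$$

For $d=1$, this is $n^{-4/5}+(nN^2)^{-8/33}$, with a transition at $N\asymp n^{23/20}$. The sparse simulation design of [25] has $W_n\asymp n^{-8/33}$. Their dense design, with $N\asymp n$, has $W_n\asymp n^{-8/11}$ and is still below the transition.

For $d\ge2$, the second term in (9) is polynomially larger than the first. The law is then harder to estimate than a regression function of the covariate, however densely the curves are observed.

For an unbalanced example, let $d=1$. Suppose that $n_1$ subjects, $1\le n_1\le n/2$, have $m_i\ge n^2$, while the others have bounded $m_i$. Levels above $n^{2/3}$ are negligible, and at the remaining levels $\mathcal I(K,K)\asymp n+n_1K^6$. Hence

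$$W_n\asymp\min\{n^{-8/33},\ n^{-1/30}n_1^{-23/30}\}.$$

A densely observed subcohort improves the order of $W_n$ once $n_1\gg n^{3/11}$.

### 3.2. Predicting a trajectory

Let $d=1$ and $\max_im_i\le m$. Then $\mathcal I(r,K)=S:=\sum_im_i^2$ throughout (3).

For $x\le m^{-5/3}$, consider real numbers $m^{1/3}\le r\le K$ with $K^4x\le1$ and $K^2r^3x\le1$. The largest possible $rK$ is $\min\{x^{-5/12},m^{-1/6}x^{-1/2}\}$. It is attained at $(x^{-1/6},x^{-1/4})$ if $x\le m^{-2}$, and at $(m^{1/3},(mx)^{-1/2})$ otherwise. Up to constants, $\eta_m^2$ is the largest such $x$ with $Sx^{5/4}\le rK$. Therefore

$$R_m\asymp\min\{mS^{-3/5},\ m^{19/21}S^{-4/7},\ m^{-2/3}\}.$$

When all subjects have $m$ observations, there are three phases.

| Observations per subject | Order of $R_m$ |
|---|---|
| $m\le n^{3/4}$ | $n^{-3/5}m^{-1/5}$ |
| $n^{3/4}\le m\le n^{4/3}$ | $n^{-4/7}m^{-5/21}$ |
| $m\ge n^{4/3}$ | $m^{-2/3}$ |

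For bounded $m$, the rate $n^{-3/5}$ is faster than the squared trivariate smoothing rate $n^{-4/7}$ that follows from [25]. If the $m_i$ are bounded and only $m$ grows, then $R_m=o(m^{-2/3})$ exactly when $m=o(n^{4/11})$.

## 4. Discussion

The quantity (2) determines, up to logarithms, how well any sampling plan supports covariate-adjusted estimation of the law and prediction of trajectories. It also supplies the weights. A design that is dense for covariance smoothing can be far from dense for either task.

Several questions remain. We have not optimized the logarithms. The procedure uses $f$, $a$, $b$ and $L$, and the results concern interior covariate values. The restriction $b\le2$ is used to remove the covariate bias with nonnegative weights and to compare neighboring covariance operators. We make no claim for $b>2$, and we do not address the question about limiting distributions raised in [25].

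## References

[1] Cai, T.T. & Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *The Annals of Statistics* 39: 2330–2355.

[2] Cai, T.T. & Yuan, M. (2012). Adaptive covariance matrix estimation through block thresholding. *The Annals of Statistics* 40: 2014–2042.

[3] Cardot, H. (2007). Conditional functional principal components analysis. *Scandinavian Journal of Statistics* 34: 317–335.

[4] Gajardo, A., Dai, X., & Müller, H.-G. Predictive distributions and the transition from sparse to dense functional data. arXiv:2109.02236.

[5] Gelbrich, M. (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Mathematische Nachrichten* 147: 185–203.

[6] Giannopoulos, A. (1997). On some vector balancing problems. *Studia Mathematica* 122: 225–234.

[7] Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier* 13: 203–210.

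[8] Gupta, N. & Sriperumbudur, B.K. (2026). Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.

[9] Jiang, C.-R. & Wang, J.-L. (2010). Covariate adjusted functional principal components analysis for longitudinal data. *The Annals of Statistics* 38: 1194–1226.

[10] Kneip, A. & Liebl, D. (2020). On the optimal reconstruction of partially observed functional data. *The Annals of Statistics* 48: 1692–1717.

[11] Li, Y. & Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *The Annals of Statistics* 38: 3321–3351.

[12] Liebl, D. (2019). Inference for sparse and dense functional data with covariate adjustments. *Journal of Multivariate Analysis* 170: 315–335.

[13] Masarotto, V., Panaretos, V.M., & Zemel, Y. (2019). Procrustes metrics on covariance operators and optimal transportation of Gaussian processes. *Sankhya A* 81: 172–213.

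[14] Park, S., Moon, K.-S., & Kim, H. (2026). Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490.

[15] Pigoli, D., Aston, J.A.D., Dryden, I.L., & Secchi, P. (2014). Distances and inference for covariance operators. *Biometrika* 101: 409–422.

[16] Reade, J.B. (1983). Eigenvalues of positive definite kernels. *SIAM Journal on Mathematical Analysis* 14: 152–157.

[17] Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* 62: 626–633.

[18] Siviero, E., Chautru, E., & Clémençon, S. A statistical learning view of simple kriging. arXiv:2202.07365.

[19] Song, Y. & Ermon, S. (2019). Generative modeling by estimating gradients of the data distribution. *Advances in Neural Information Processing Systems* 32.

[20] Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* 6: 587–600.

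[21] Tropp, J.A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8: 1–230.

[22] Tropp, J.A. (2016). The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*. Birkhäuser, pp. 173–202.

[23] Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review* 69: 213–248.

[24] Yan, S. & Yao, F. (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

[25] Yan, X., Wang, H., Sun, H., & Zhao, P. (2024). Incorporating covariate into mean and covariance function estimation of functional data under a general weighing scheme. *Probability in the Engineering and Informational Sciences* 38: 82–99.

[26] Yao, F., Müller, H.-G., & Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association* 100: 577–590.

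[27] Zhang, X. & Wang, J.-L. (2016). From sparse to dense functional data and beyond. *The Annals of Statistics* 44: 2281–2321.

[28] Zhang, X. & Wang, J.-L. (2018). Optimal weighting schemes for longitudinal and functional data. *Statistics & Probability Letters* 138: 165–170.

## Appendix

### Conditions

Fix $L\ge2$, $a>0$ and $0<b\le2$. The $C^s$ norm of a function is the maximum of the sup norms of its derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$.

**(A1)** The $T_{ij}$ are i.i.d. with a fixed known density $f$ on $[0,1]$. The pairs $(Z_i,X_i)$ are i.i.d., the $X_i$ are jointly measurable processes, and $Z_i$ has density $g$ on $[0,1]^d$. Both $f$ and $g$ lie between $1/L$ and $L$.

**(A2)** The $\varepsilon_{ij}$ are i.i.d. with mean zero and variance one. The times, the errors and the pairs $(Z_i,X_i)$ are mutually independent. Also, $\sigma^2\ge1/L$.

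**(A3)** Each of $\mu$, $G$ and $\sigma^2$ has $C^a$ norm at most $L$ in its time arguments, for every covariate value. Each has $C^b$ norm at most $L$ in the covariate, for all times.

**(A4)** Conditionally on any covariate value, every finite linear combination $\Xi$ of $1$ and the $X_i(t)$ satisfies $(E|\Xi|^p)^{1/p}\le L\sqrt p\,(E\Xi^2)^{1/2}$ for all $p\ge2$. The same inequality holds for $\Xi=\varepsilon_{ij}$.

Gaussian models satisfy (A4). By Fatou's lemma, the inequality extends to mean-square limits of linear combinations, including integrals of $X_i$.

### Auxiliary results and proofs

Constants in $\lesssim$ and $O(\cdot)$ depend only on $a,b,d,L,\delta$. We use four published inequalities.

**(F1)** [22] For independent centered $d_1\times d_2$ random matrices $\Xi_i$, let $v=\|\sum E\Xi_i\Xi_i^*\|_{\rm op}\vee\|\sum E\Xi_i^*\Xi_i\|_{\rm op}$. Then

$$E\Big\|\sum\Xi_i\Big\|_{\rm op}^2\lesssim v\log(d_1+d_2)+\log^2(d_1+d_2)\,E\max_i\|\Xi_i\|_{\rm op}^2 .$$

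**(F2)** [21, Theorem 7.7.1] Let $\Xi_i\preceq BI$ be independent centered self-adjoint matrices with $\sum E\Xi_i^2\preceq H$, and let $v=\|H\|_{\rm op}$. For $x\ge\sqrt v+B/3$, the largest eigenvalue of $\sum\Xi_i$ exceeds $x$ with probability at most

$$4(\operatorname{tr}H/v)\exp\{-x^2/(2v+2Bx/3)\}.$$

Finite-dimensional compression extends this bound to Hilbert–Schmidt operators when $H$ has finite trace.

**(F3)** [17] For a centered Gaussian vector, $P(|\Xi_j|\le x_j\text{ for all }j)\ge\prod_jP(|\Xi_j|\le x_j)$.

**(F4)** [20] Any law $P$ on a Euclidean space can be coupled with the standard Gaussian law $\Gamma$ so that the mean squared distance is at most $2\,\mathrm{KL}(P\|\Gamma)$.

We also use the following consequence of the Cauchy–Schwarz inequality:

$$\|E(x\otimes y)\|_2^2\le\|E(x\otimes x)\|_{\rm op}\,E\|y\|^2. \tag{A.1}$$

Note that $r_m^{a+1}\asymp m$. Taking $r=K=r_m$ in (3) gives $\eta_m^2\gtrsim1/(nm^2)$.

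Until the end of Lemma A.5, assume that an active pair exists. Since $K_*^{2a}<\eta^{-2}$, we have $\log K_*\lesssim\lambda$, so (4) involves $O(\lambda)$ levels. Put

$$v_i(k)=k^{-a}+k/m_i\le\frac{2k}{m_i\wedge k^{a+1}}.$$

**Lemma A.1.** *Outside an event of probability $O(e^{-c\lambda^3})$ determined by the covariates, the weights $w_i=w_i^{r,K}$ of every active pair are nonnegative, sum to one and satisfy*

$$\max_iw_iv_i(r)v_i(K)\lesssim\eta_m^2,\qquad \sum_iw_i^2v_i(r)v_i(K)\lesssim\eta_m^2, \tag{A.2}$$

$$\Big\|\sum_iw_iF(\cdot,Z_i)-F(\cdot,z)\Big\|_\infty\lesssim\eta\qquad\text{for }F=M,\sigma^2,V. \tag{A.3}$$

*Proof.* An active pair has $\kappa(r,K)>\eta_m^2$. Thus (3) gives $rK/\mathcal I(r,K)\le\eta_m^{2+d/b}$, and

$$ES_O\ge h^d\mathcal I(r,K)/L\gtrsim rK/\eta_m^2 .$$

Since $\omega_i\le(rK)^{a+1}$ and $(rK)^a\eta^2\le1$, we have $ES_O/\max_i\omega_i\gtrsim\lambda^3$. Chernoff's inequality and a union bound give $S_O\ge ES_O/2$ for all cubes and active pairs, with the stated probability. On that event $w_i\lesssim\omega_i\eta_m^2/(rK)$, which proves (A.2). Taylor expansion, $\sum_iw_iZ_i=z$ and $h^b\le\eta$ give (A.3). □

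Until the last step of the proof of Lemma A.5, we condition on covariates for which Lemma A.1 holds. Write $M_i=M(\cdot,\cdot,Z_i)$.

For a Hilbert-space-valued variable $x$ attached to subject $i$, define

$$[x]=\big\{E\big(E(\|x\|^2\mid X_i)\big)^2\big\}^{1/2}.$$

The square root of $[\cdot]$ satisfies the triangle inequality. For a random function in $L^2(\pi)$, Minkowski's inequality gives $[x]\le\int[x(t)]\,d\pi(t)$. If $x$ is a linear image of $X_i$, then (A4) gives $[x]\lesssim E\|x\|^2$. If $x_i$ and $x_i'$ are conditionally independent given $X_i$, then

$$E\Big\|\sum_iw_i\{x_i\otimes x_i'-E(x_i\otimes x_i')\}\Big\|_2^2\le\sum_iw_i^2[x_i][x_i']. \tag{A.4}$$

Put $\zeta_{ik}=x_{ik}-Q_kX_i$ and $e_{ik}=x_{ik}-1\{k=r_m\}X_i$. Define $\zeta_{ik}'$ and $e_{ik}'$ from $x_{ik}'$ in the same way.

**Lemma A.2.** *The following bounds hold uniformly in the time, covariate value and level, and also for the primed variables.*

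*(i) $\|M-P_kMP_k\|_\infty+\|V-P_kV\|_\infty\lesssim k^{-a}$.*

*(ii) $[X_i(t)-P_kX_i(t)]\lesssim k^{-a}$ and $E\{X_i^2(t)-P_k(X_i^2)(t)\}^2\lesssim k^{-a}$.*

*(iii) $[\zeta_{ik}(t)]\lesssim k/m_i$, and $[\langle\phi,\zeta_{ik}\rangle]\lesssim1/m_i$ for unit $\phi\in L^2(\nu)$. For $p\ge2$, $(E\|\zeta_{ik}\|^p)^{1/p}\lesssim p\sqrt{k/m_i}$.*

*(iv) $[e_{ik}(t)]\lesssim v_i(k)$ and $E\{y_{ik}(t)-1\{k=r_m\}X_i^2(t)\}^2\lesssim v_i(k)$.*

*Proof.* Because $f$ is bounded above and below, $|P_k(s,t)|\lesssim k$. On $[0,1]^2$, the kernel vanishes unless $s,t$ share a cell. Hence $P_k$ and $Q_k$ are bounded in sup norm. Taylor approximation on cells, and on products of cells, proves (i).

The quantity $E\{X_i(t)-P_kX_i(t)\}^2$ is obtained by applying $I-P_k$ to both arguments of $M_i$ and evaluating at $(t,t)$. Subtracting the Taylor polynomial at $(t,t)$ bounds it by $Ck^{-a}$. The same bound holds for the projection $\bar X_i$ of $X_i$ onto piecewise polynomials of degree at most $\lceil a\rceil$. Now $\bar X_i^2\in\mathcal V_k$, and (A4) gives $E\{X_i^2(t)-\bar X_i^2(t)\}^2\lesssim k^{-a}$. This proves (ii).

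For $\phi$ in the range of $Q_k$,

$$E(\langle\phi,\zeta_{ik}\rangle^2\mid X_i)\le\frac3{m_i}\int_0^1\phi^2(X_i^2+L)f .$$

Minkowski's inequality gives the second bound in (iii). Taking $\phi=Q_k(t,\cdot)$ gives the first. Conditional symmetrization and the Khintchine–Kahane inequality give

$$(E\|\zeta_{ik}\|^p)^{1/p}\lesssim\frac{\sqrt{pk}}{m_i}\Big\{E\Big(\sum_{j\in J_i}Y_{ij}^2\Big)^{p/2}\Big\}^{1/p}\lesssim p\sqrt{k/m_i}.$$

Finally, $y_{ik}(t)$ has conditional mean $Q_k(X_i^2)(t)$ and expected conditional variance $O(k/m_i)$. Thus (iv) follows from (ii) and (iii). □

Parts (i) and (ii) concern only the model and hold whether or not an active pair exists. We next control the blocks that are truncated in rank.

**Lemma A.3.** *For $r_m<k\le K\le K_*$, we have $E\|\widehat M_{Kk}-Q_KMQ_k\|_2^2\lesssim\eta^2$ on $L^2(\nu)$.*

*Proof.* Write $r=r(k,K)$ and $B=Q_KMQ_k$. We first find $B_0$ of rank at most $qr$ with $\|B-B_0\|_2\lesssim\eta$. If $r=k$, take $B_0=B$.

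If $r<k$, then $(2r,K)$ is inactive although $K^{-2a}>\eta^2$. Hence $K^{-a}r^{-a-1}\lesssim\eta^2$. By Lemma A.2(ii), $Q_kMQ_k$ has trace $O(k^{-a})$, so its $(r+1)$th eigenvalue is $O(r^{-a-1})$. Let $\Pi$ project onto its first $r$ eigenvectors, and take $B_0=B\Pi$. Inequality (A.1) gives $\|B-B_0\|_2^2\lesssim r^{-a-1}K^{-a}\lesssim\eta^2$.

Decompose $S_{Kk}-B=E_1+E_2$, where $E_2=\sum_iw_i\zeta_{iK}\otimes\zeta_{ik}'$. The term $E_1$ consists of a bias of size $O(\eta)$ and the centered weighted sums of $x_{iK}\otimes Q_kX_i$ and $Q_KX_i\otimes\zeta_{ik}'$. By (A.4),

$$E\|E_1\|_2^2\lesssim\eta^2+\sum_iw_i^2\{v_i(K)k^{-a}+K^{-a}k/m_i\}\lesssim\eta^2.$$

The last step uses (A.2), since both terms in braces are at most $v_i(r)v_i(K)$.

Apply (F1) to $E_2$. Lemma A.2(iii), with $p$ of order $\lambda$ for the maximum, gives

$$rE\|E_2\|_{\rm op}^2\lesssim\lambda\sum_iw_i^2\frac{rK}{m_i^2}+\lambda^6r\max_i\Big(\frac{w_iK}{m_i}\Big)^2\lesssim\lambda\eta_m^2+\lambda^6r^{2a+1}\eta_m^4 .$$

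Here (A.2) gave $w_iK/m_i\lesssim r^a\eta_m^2$. Since $(r,K)$ is active, $r^{2a+1}\eta^2\le1$, and the right side is $O(\eta^2)$.

Optimality of the truncated singular value decomposition yields

$$\|\widehat M_{Kk}-B_0\|_2^2\le2\langle\widehat M_{Kk}-B_0,\,S_{Kk}-B_0\rangle .$$

The difference $\widehat M_{Kk}-B_0$ has rank at most $2qr$. Therefore

$$\|\widehat M_{Kk}-B_0\|_2\le2\{\|B-B_0\|_2+\|E_1\|_2+\sqrt{2qr}\,\|E_2\|_{\rm op}\},$$

and the lemma follows. □

We analyze the inverse in a discrete and a continuous setting simultaneously. In both, kernels act on $L^2(\pi)$ for a measure $\pi$ of mass at most $3m$.

* **(D)** Let $t_1,\dots,t_{m+1}$ be i.i.d. from $f$, independent of the training data, and let $\pi=m\delta_*+\sum_j\delta_{t_j}$. Let $\Sigma$ be the operator with kernel $M$ plus multiplication by $\sigma^2$, where $\sigma(*)=0$. In the basis of normalized indicators, $\widetilde\Sigma$ is the matrix of Step 3.
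* **(C)** Let $\pi=m\nu$, $\Sigma=I+M$ and $\widetilde\Sigma=I+\widehat M$. In terms of operators on $L^2(\nu)$, these are $I+mM$ and $I+m\widehat M$.

In both settings $\Sigma\succeq c_0I$, at every covariate value. For (D), a vector with coordinates $u_0,\dots,u_{m+1}$ satisfies

$$u^{\mathrm T}\Sigma u\ge\Big(\sqrt m\,u_0+\sum_{j\ge1}\mu(t_j)u_j\Big)^2+L^{-1}\sum_{j\ge1}u_j^2 .$$

The claim follows because $u_0^2$ is at most twice the first square plus $4L^2\sum_{j\ge1}u_j^2$.

Write

$$\Omega=\Sigma^{-1},\qquad\widehat\Omega=\varphi(\widetilde\Sigma),\qquad U=\widehat\Omega-\Omega,\qquad\varrho=\|\Sigma^{1/2}U\|_2 .$$

The next lemma does not depend on how $\widetilde\Sigma$ was constructed, or on the existence of an active pair. It does not require $\widetilde\Sigma-\Sigma$ to be small in operator norm.

**Lemma A.4.** *(i) Suppose $\widetilde\Sigma-\Sigma=\Delta_0+F+F^*+N$, where $\Delta_0\succeq-\Sigma/2-B$ for a self-adjoint $B$. Then*

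$$\varrho^2\lesssim\|\Sigma^{-1/2}\Delta_0\Sigma^{-1/2}\|_2^2+\|B\|_2^2+\|\Sigma^{-1/2}F\|_2^2+\|N\|_1 .$$

*(ii) In setting (D), suppose $\widetilde\Sigma$ depends only on the training data and $t_1,\dots,t_{m+1}$, equivariantly under permutations of these times. Then the predictor (5) has regret at most $CE\varrho^2/m$.*

*Proof.* (i) Put $\Delta=\widetilde\Sigma-\Sigma$ and $H=(c_0I-\widetilde\Sigma)_+$. Then $\widetilde\Sigma\widehat\Omega=I-H/c_0$, so $\Sigma U=-\Delta\widehat\Omega-H/c_0$. Also $\operatorname{tr}(UH)=\operatorname{tr}\{(c_0^{-1}I-\Omega)H\}\ge0$. Therefore

$$\varrho^2\le-\operatorname{tr}(U\Delta\widehat\Omega)=-\operatorname{tr}(U\Delta U)-\operatorname{tr}(U\Delta\Omega).$$

We have $\|U\|_{\rm op}\le1/c_0$ and $\|U\|_2\le\varrho/\sqrt{c_0}$. By Cauchy–Schwarz, $F+F^*$ contributes at most $C\varrho\|\Sigma^{-1/2}F\|_2$ to the right side. The term $N$ contributes at most $C\|N\|_1$. The term $\Delta_0$ contributes at most

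$$\varrho^2/2+C\varrho\|B\|_2+C\varrho\|\Sigma^{-1/2}\Delta_0\Sigma^{-1/2}\|_2 .$$

Rearranging proves (i).

(ii) Add a fictitious observation at $t_{m+1}$. Given the times, the vector $\mathbf Y=(\sqrt m,Y_{01},\dots,Y_{0,m+1})$ has second moment matrix $\Sigma$. Let $e$ be the last basis vector, and let $D=(e^{\mathrm T}\widehat\Omega e)\vee c_0$. The residuals of $Y_{0,m+1}$ under (5) and under the oracle are $\widehat w^{\mathrm T}\mathbf Y$ and $w^{\mathrm T}\mathbf Y$, where

$$\widehat w=\frac{\widehat\Omega e+(D-e^{\mathrm T}\widehat\Omega e)e}{D},\qquad w=\frac{\Omega e}{e^{\mathrm T}\Omega e}.$$

The last coordinate of $\widehat w-w$ vanishes, so this vector is $\Sigma$-orthogonal to $\Omega e$. Moreover, $e^{\mathrm T}\Omega e\ge1/V(t_{m+1})\ge c_0$, which gives $|D-e^{\mathrm T}\widehat\Omega e|\le|e^{\mathrm T}Ue|$. Thus

$$|\Sigma^{1/2}(\widehat w-w)|\le|\Sigma^{1/2}(\widehat w-\Omega e/D)|\lesssim|\Sigma^{1/2}Ue| .$$

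The expected square of the left side is the regret. Exchangeability of the times gives $E|\Sigma^{1/2}Ue|^2\le E\varrho^2/(m+1)$. □

**Lemma A.5.** *For the estimates (4), in both settings and unconditionally, $E\varrho^2\lesssim\lambda^2m^2\eta^2=\lambda^5mR_m$.*

*Proof.* Norms refer to $L^2(\pi)$ unless stated otherwise. In (D), we condition on the times in Steps 1–4. A kernel of sup norm $O(\eta)$ has Hilbert–Schmidt norm $O(m\eta)$. Also $m\eta\le r_m^{1/2}$, because an active pair exists.

*Step 1: effective dimension.* Suppose $\Sigma'\succeq c_0I$ and $\|\Sigma'-\Sigma\|_2\lesssim m\eta$. We claim that every subject with $|Z_i-z|_\infty\le h$ satisfies

$$E\|\Sigma'^{-1/2}X_i\|^2\lesssim r_m. \tag{A.5}$$

We use the second-difference argument behind Glaeser's inequality [7]. Since $b\le2$ and $h\le\delta$,

$$\|M_i+M(\cdot,\cdot,2z-Z_i)-2M\|_\infty\lesssim\eta .$$

The reflected kernel is positive semidefinite. Hence $M_i\preceq2\Sigma'+B_i$ with $\|B_i\|_2\lesssim r_m^{1/2}$.

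Let $\Pi$ project onto $\Sigma'^{-1/2}(\mathbb R\oplus\mathcal V_{r_m})$, which has dimension $O(r_m)$. Then

$$E\|\Pi\Sigma'^{-1/2}X_i\|^2\lesssim r_m+r_m^{1/2}\|B_i\|_2\lesssim r_m,$$

$$E\|(I-\Pi)\Sigma'^{-1/2}X_i\|^2\lesssim E\|X_i-P_{r_m}X_i\|^2\lesssim mr_m^{-a}\le r_m .$$

This proves (A.5).

*Step 2: fluctuation of the curves.* With $w_i=w_i^{r_m,r_m}$, let

$$\Delta_0=\sum_iw_i(X_i\otimes X_i-M_i).$$

By (A.2), $w_i\lesssim r_m^{2a}\eta_m^2$. Thus (A.4) and (A.5) give

$$E\|\Sigma^{-1/2}\Delta_0\Sigma^{-1/2}\|_2^2\lesssim r_m^2\max_iw_i\lesssim m^2\eta_m^2 .$$

Let $\bar\Sigma$ be the $w_i$-weighted average of the operators $\Sigma$ at the covariate values $Z_i$. Then $\bar\Sigma\succeq c_0I$, and $\|\bar\Sigma-\Sigma\|_2\lesssim m\eta$ by (A.3). Put

$$u_i=\bar\Sigma^{-1/2}X_i,\qquad\Xi_i=w_i\{E(u_i\otimes u_i)-u_i\otimes u_i\}.$$

We have $r_mw_i\lesssim\lambda^{-3}$. Consequently (A.5), (A4) and Cauchy–Schwarz give

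$$\Xi_i\preceq C\lambda^{-3}I,\qquad\sum_iE\Xi_i^2\preceq C\lambda^{-3}\sum_iw_iE(u_i\otimes u_i).$$

The last sum has operator norm at most one and trace $O(r_m)$. Adding a rank-one projection to it puts its norm in $[1,2]$. By (F2), outside an event of probability $O(r_me^{-c\lambda^3})$,

$$\Delta_0\succeq-\bar\Sigma/2=-\Sigma/2-B,\qquad\|B\|_2\lesssim m\eta .$$

For bounded $\lambda$, this probability bound holds after enlarging its constant.

*Step 3: the blocks with $k=r_m$.* Use $x_{iK}=e_{iK}$ for $K>r_m$, together with

$$x_{ir_m}'\otimes x_{ir_m}=X_i\otimes X_i+x_{ir_m}'\otimes e_{ir_m}+e_{ir_m}'\otimes X_i .$$

The total error of these blocks in (4) is therefore $\Delta_0+F_1+F_1^*$, where $F_1$ is a sum of $O(\lambda)$ terms. Up to a factor $1/2$, each term is a bias of sup norm $O(\eta)$, or a centered weighted sum of $x_{ir_m}'\otimes e_{iK}$ or $X_i\otimes e_{ir_m}'$.

Lemma A.2(iv), (A.5) and $r_m\lesssim mv_i(r_m)$ give

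$$[e_{iK}]+[e_{iK}']\lesssim mv_i(K),\qquad[\Sigma^{-1/2}X_i]+[\Sigma^{-1/2}x_{ir_m}']\lesssim mv_i(r_m).$$

By (A.2) and (A.4), $E\|\Sigma^{-1/2}F_1\|_2^2\lesssim\lambda^2m^2\eta^2$.

*Step 4: truncation at $K_*$.* Maximality of $K_*$ implies that $K_*^{-a}\lesssim\eta$ or $K_*^{-a}\lesssim m\eta^2$. In either case,

$$P_{K_*}MP_{K_*}-M=F_2+F_2^*+N,\qquad\|\Sigma^{-1/2}F_2\|_2^2+\|N\|_1\lesssim m^2\eta^2 .$$

In the first case, take $N=0$ and use Lemma A.2(i). In the second, let $X$ be a curve at covariate $z$ and put $e=P_{K_*}X-X$. Take $F_2=E(X\otimes e)$ and $N=E(e\otimes e)$. The bound follows from (A.1), $M\preceq\Sigma$ and $E\|e\|^2\lesssim mK_*^{-a}$.

*Step 5: the remaining blocks.* Let $E_H$ be the total error in (4) of the blocks with $k>r_m$. Its kernel vanishes if either argument is $*$. Distinct blocks are orthogonal in $L^2(\nu\otimes\nu)$, so Lemma A.3 gives $E\iint E_H^2\,d\nu\,d\nu\lesssim\lambda^2\eta^2$.

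It follows in (C) that $E\|E_H\|_2^2\lesssim\lambda^2m^2\eta^2$. In (D), averaging over the times gives the same bound for the off-diagonal part of $E_H$.

*Step 6: the diagonal in (D).* After the terms of Steps 2–5 have been removed from $\widetilde\Sigma-\Sigma$, a diagonal matrix remains. Its entry at $*$ is zero, and its other entries are $D(t_j)$, where

$$D(t)=\{\widehat V(t)-V(t)-\Delta_0(t,t)\}-2F_1(t,t)-(P_{K_*}MP_{K_*}-M)(t,t).$$

The truncation terms, including $P_{K_*}V-V$, have squares $O(K_*^{-2a})=O(m\eta^2)$. There are $O(\lambda)$ bias terms of size $O(\eta)$.

The random part of the expression in braces consists of the centered weighted sums of $y_{iK}(t)-1\{K=r_m\}X_i^2(t)$. By Lemma A.2(iv), each of these sums, and each centered sum in $F_1(t,t)$, has variance at most

$$C\sum_iw_i^2(1+r_m/m_i)v_i(K)\lesssim r_m^a\sum_iw_i^2v_i(r_m)v_i(K)\lesssim m\eta_m^2 .$$

Thus $ED(t)^2\lesssim\lambda^2m\eta^2$ uniformly in $t$. The diagonal matrix has expected squared Hilbert–Schmidt norm $O(\lambda^2m^2\eta^2)$.

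*Step 7: conclusion.* Add half of each self-adjoint term from Steps 5 and 6 to $F_1+F_2$. Lemma A.4(i) gives the claimed bound outside the exceptional events of Lemma A.1 and Step 2.

On those events, $\varrho^2\lesssim m$ in (D) and $\varrho^2\lesssim m(K_*+m)$ in (C). Both bounds are polynomial in $nm$, while the events have probability $O(r_me^{-c\lambda^3})$. Their contribution is therefore $O(1/n)=O(m^2\eta^2)$. □

The next lemma gives the lower bounds. The new subject's observations also carry information about the unknown covariance, and the proof must account for this.

**Lemma A.6.** *For every $m\ge1$, every predictor has regret at least $cR_m$ at some Gaussian model in $\mathcal P$ with $\mu=0$, $\sigma=1$ and $g=1$.*

*Proof.* Choose $(r,K)$ attaining the maximum in (3). In this proof only, put $\eta=\eta_m$ and $h=\eta^{1/b}$. With $\Lambda=(K/r)^{a/2}$, we have

$$\eta\le K^{-a},\qquad\eta\Lambda\le r^{-a-1/2},\qquad\eta^2h^d\mathcal I(r,K)\le rK,\qquad m\le r^{a+1}. \tag{A.6}$$

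*Step 1: a prior.* For $\alpha\ge1$, let $\Theta$ consist of the $K\times r$ matrices whose rows $\theta_v$ satisfy

$$|\theta_{vu}|\le\alpha,\qquad|\langle\theta_v,\theta_{v'}\rangle|\le\alpha^2\Lambda\sqrt r\quad(v\ne v').$$

Let $\Gamma$ be the standard Gaussian law on $K\times r$ matrices, and let $p(x)=P\{|N(0,1)|\le x\}$. Given admissible earlier rows, (F3) shows that the next row is admissible with probability at least $p(\alpha)^rp(\alpha\Lambda)^K$. This use of (F3) is familiar from vector balancing [6]. Since $-\log p(x)\lesssim x^{-2/a}$ for $x\ge1$,

$$-\log\Gamma(\Theta)\le C\alpha^{-2/a}rK. \tag{A.7}$$

Our prior is $\Gamma$ conditioned on $\Theta$. It is invariant under row permutations and under sign changes of columns.

*Step 2: the models.* Divide $[0,1/2]$ into $r$ equal cells and $[1/2,1]$ into $K$ equal cells. Place a rescaled copy of a fixed smooth bump inside each cell, normalized in $L^2(f)$. Call these functions $\phi_u$, $u\le r$, and $\psi_v$, $v\le K$. Let $\chi(z')=\chi_0((z'-z)/h)$, where $\chi_0$ is smooth and supported in $[-1,1]^d$, with $0\le\chi_0\le1$ and $\chi_0(0)=1$. Put

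$$\ell=\epsilon_0r^{-a-1},\qquad\ell'=\epsilon_0K^{-a-1},\qquad\tau^2=\frac{\epsilon\eta^2}{\ell rK}.$$

We fix $\epsilon_0\le1$ first, then $\alpha$, and finally $\epsilon$. Constants $C_\alpha$ may depend on $\epsilon_0$ and $\alpha$. By (A.6),

$$\tau^2r/\ell'\le\epsilon/\epsilon_0^2,\qquad\tau^2K\Lambda\sqrt r\le\epsilon\eta/\epsilon_0. \tag{A.8}$$

For independent standard Gaussian vectors $\xi\in\mathbb R^r$ and $\xi'\in\mathbb R^K$, define the curve at covariate $z'$ by

$$X=\sqrt\ell\sum_u\xi_u\phi_u+\sum_v\beta_v\psi_v,\qquad\beta_v=\tau\chi(z')\langle\theta_v,\xi\rangle+\{\ell'-\tau^2\chi(z')^2|\theta_v|^2\}^{1/2}\xi_v' .$$

For small $\epsilon$, the expression in braces is at least $\ell'/2$. The covariance $G_0$ at $\theta=0$ does not depend on the covariate and has $C^a$ norm $O(\epsilon_0)$. Fix $\epsilon_0$ so that this norm is at most one.

The difference $G_\theta-G_0$ is

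$$\tau\sqrt\ell\,\chi\sum_{v,u}\theta_{vu}(\psi_v\otimes\phi_u+\phi_u\otimes\psi_v)+\tau^2\chi^2\sum_{v\ne v'}\langle\theta_v,\theta_{v'}\rangle\,\psi_v\otimes\psi_{v'} .$$

These products have disjoint supports. By (A.8) and the definition of $\tau$, their amplitudes are at most $C_\alpha\sqrt\epsilon\,\eta$. The Hölder norms of the difference are therefore at most $C_\alpha\sqrt\epsilon\,\eta K^a$ in time and $C_\alpha\sqrt\epsilon\,\eta h^{-b}$ in the covariate. With standard Gaussian errors and small $\epsilon$, all these models belong to $\mathcal P$.

*Step 3: information in the training data.* We compare the law of subject $i$ under $\theta$ with its law under $0$. They differ only when $|Z_i-z|_\infty\le h$.

Two centered Gaussian laws with covariance matrices $\Sigma_1,\Sigma_0\succeq I$ have divergence at most $\|\Sigma_1-\Sigma_0\|_2^2/2$. The conditional divergence is therefore at most $C_\alpha\epsilon\eta^2m_i^2$.

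For a second bound, reveal $\xi$ and the times, and put $n_v=\sum_j\psi_v(T_{ij})^2$. Cell $v$ is then equivalent to observing $\beta_v$ with Gaussian noise of variance $1/n_v$. The formula for univariate Gaussian divergence bounds the total by

$$\tau^2\sum_v\{\langle\theta_v,\xi\rangle^2+|\theta_v|^2\}\,(n_v\wedge1/\ell'). \tag{A.9}$$

Since $En_v=m_i$, the expectation of (A.9) is at most $C_\alpha\epsilon\eta^2r^{a+1}(m_i\wedge K^{a+1})$.

Use the first bound when $m_i\le r^{a+1}$ and the second otherwise. By (A.6), the mutual information between $\theta$ and the training data $\mathcal D$ is at most $C_\alpha\epsilon\eta^2h^d\mathcal I(r,K)\le C_\alpha\epsilon rK$. Adding (A.7) gives

$$E\,\mathrm{KL}\{\operatorname{law}(\theta\mid\mathcal D)\,\|\,\Gamma\}\le\epsilon_1rK,\qquad\epsilon_1=C\alpha^{-2/a}+C_\alpha\epsilon .$$

Apply (F4) conditionally on $\mathcal D$. We obtain a matrix $\theta^0\sim\Gamma$, independent of $\mathcal D$, with

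$$E\|\theta-\theta^0\|_2^2\le2\epsilon_1rK. \tag{A.10}$$

Given $\theta$, generate the new subject independently of $(\theta^0,\mathcal D)$.

*Step 4: the oracle predictor.* From now on, $\xi$, $\beta$ and $n_v$ refer to the new subject, for whom $\chi=1$. Let $Y^-$ and $Y^+$ be its observations in the left and right halves of $[0,1]$. Let $\mathcal F$ be generated by its times, $\xi$ and $Y^-$. Then $\mathcal F$ is independent of $(\theta,\theta^0,\mathcal D)$.

Let $\bar\xi$ be the conditional mean of $\xi$ given the times and $Y^-$. Given the times, its coordinates are independent $N(0,s_u)$, where

$$s_u=\frac{x_u}{1+x_u},\qquad x_u=\ell\sum_j\phi_u(T_{0j})^2 .$$

We have $Ex_u=m\ell\le1$ and $Ex_u^2\le(m\ell)^2+Cm\ell^2r\lesssim m\ell$. Cauchy–Schwarz gives $Es_u\ge(Ex_u)^2/(Ex_u+Ex_u^2)$. Hence

$$cm\ell\,I\preceq E\bar\xi\bar\xi^{\mathrm T}\preceq m\ell\,I. \tag{A.11}$$

Given $\theta$, the times and $Y^-$, the vector $\beta$ is Gaussian with mean $\tau\theta\bar\xi$ and covariance $\ell'I+H$, where

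$$H=\tau^2\{\theta\operatorname{diag}(1-s_u)\theta^{\mathrm T}-\operatorname{diag}(|\theta_v|^2)\}.$$

By (A.8) and $r\le K$,

$$\|H\|_2\le2\tau^2\|\theta\theta^{\mathrm T}\|_2\le C_\alpha\tau^2K\Lambda\sqrt r\le C_\alpha\epsilon\eta .$$

Let $\Psi$ be the design matrix of the $\psi_v$ at the times in the right half, so $\Psi^{\mathrm T}\Psi=\operatorname{diag}(n_v)$. By Gaussian conditioning, the oracle coefficients $\bar\beta_v=\langle X^\circ,\psi_v\rangle$ satisfy

$$\bar\beta=\tau\theta\bar\xi+(\ell'I+H)\mathbf e,\qquad\mathbf e=\Psi^{\mathrm T}(Y^+-\Psi\bar\beta).$$

Given $\theta$, the times and $Y^-$, the vector $\mathbf e$ is centered with covariance at most $\operatorname{diag}(n_v)$. Also $\sum_vn_v\lesssim Km$ for every design. Row exchangeability of the prior therefore gives

$$E|H\mathbf e|^2\le E\Big(K^{-1}\sum_vn_v\,\|H\|_2^2\Big)\le C_\alpha\epsilon^2m\eta^2. \tag{A.12}$$

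For any predictor, put $\widehat\beta_v=\langle\widehat X,\psi_v\rangle$ and $\widehat p=\widehat\beta-\ell'\Psi^{\mathrm T}(Y^+-\Psi\widehat\beta)$. Then

$$\widehat p_v-\tau(\theta\bar\xi)_v=(1+\ell'n_v)(\widehat\beta_v-\bar\beta_v)+(H\mathbf e)_v. \tag{A.13}$$

Since $\ell'\sum_vn_v\lesssim K$, the set $\mathcal J=\{v:\ell'n_v\le C\}$ has at least $K/2$ elements for a suitable $C$.

*Step 5: the remaining uncertainty.* Condition on $\mathcal F$. The vector $(\theta^0\bar\xi)_{\mathcal J}$ is $N(0,|\bar\xi|^2I)$ and is independent of $\mathcal D$. By the chain rule and data processing, its mutual information with $(\mathcal D,Y^+)$ is at most the mutual information $\iota$ between $\theta$ and $Y^+$. Sign symmetry of the prior, (A.8) and (A.9) give

$$\iota\le C_\alpha\epsilon K(1+|\xi|^2/r).$$

Gaussian laws maximize entropy for a given second moment. It follows that

$$E\Big\{\sum_{v\in\mathcal J}\big(\widehat p_v-\tau(\theta^0\bar\xi)_v\big)^2\ \Big|\ \mathcal F\Big\}\ge\tau^2|\bar\xi|^2|\mathcal J|\,e^{-2\iota/|\mathcal J|}\ge\tau^2|\bar\xi|^2(K/2-2\iota).$$

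Joint Gaussianity given the times implies $E(|\bar\xi|^2|\xi|^2)\le3rE|\bar\xi|^2$. For small $\epsilon$, (A.11) shows that the expectation of the last display is at least

$$c_1\tau^2Krm\ell=c_1\epsilon m\eta^2,$$

where $c_1>0$ does not depend on $\alpha$ or $\epsilon$.

By (A.10) and (A.11), $\tau^2E|(\theta-\theta^0)\bar\xi|^2\le2\epsilon_1\epsilon m\eta^2$. Combining these bounds with (A.12) and (A.13) gives

$$C\big(E|\widehat\beta-\bar\beta|^2\big)^{1/2}\ge\big(\sqrt{c_1}-\sqrt{2\epsilon_1}-C_\alpha\sqrt\epsilon\big)(\epsilon m\eta^2)^{1/2}.$$

Choose $\alpha$ large and then $\epsilon$ small, so that the first factor on the right is at least $\sqrt{c_1}/2$. The prior average of the regret is at least $E|\widehat\beta-\bar\beta|^2\ge cm\eta_m^2$. □

**Proof of Theorem 1.** We first prove (8). For $r\le K$, we have $\mathcal I(r,K)\ge(r/K)^{a+1}\mathcal I(K,K)$. Since $\gamma\le1$,

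$$r^{a+1}\kappa(r,K)\le K^{-a},\qquad r^{a+1}\Big(\frac{rK}{\mathcal I(r,K)}\Big)^\gamma\le K^{a+1}\Big(\frac{K^2}{\mathcal I(K,K)}\Big)^\gamma .$$

Every $r$ in (3) satisfies $m\le r^{a+1}$, so $R_m\le W_n$. Conversely, let $K$ attain $W_n$. Taking $m=\lfloor K^{a+1}\rfloor$ and $r=K$ gives $R_m\ge W_n/2$.

*Upper bound.* Work on $L^2(\nu)$, and let $m\in\{1,2,4,\dots\}$. The function $\Phi_m(x)$ is a Lipschitz function of $\varphi(1+mx)$, with constant $O(m^{-1/2})$. Lipschitz functions of self-adjoint operators are Lipschitz in Hilbert–Schmidt norm with the same constant, as expansion in the two eigenbases shows. If an active pair exists, Lemma A.5 in setting (C) therefore gives

$$E\|\Phi_m(\widehat M^{(m)})-\Phi_m(M)\|_2^2\lesssim E\|U\|_2^2/m\lesssim\lambda^5R_m. \tag{A.14}$$

If no pair is active, then $\widehat M^{(m)}=0$. By Lemma A.2(ii), the eigenvalues of $M$ beyond the first $qr_m+1$ sum to $O(r_m^{-a})$. Thus only $O(r_m)$ eigenvalues exceed $1/m$, and

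$$\|\Phi_m(M)\|_2^2\lesssim r_m/m\asymp m^{-a/(a+1)}. \tag{A.15}$$

In this case $r_m/m\lesssim m\eta^2$, so (A.14) holds again.

For $m\ge n^{a+1}$, we have $r_m^2/\mathcal I(r_m,r_m)\ge r_m^{-2a-1}$. Then $\eta_m^2=r_m^{-2a-1}$, no pair is active, and $R_m\asymp m^{-a/(a+1)}$. By (A.15) and (8), the error norms at these scales are bounded by a geometric series with sum $O(W_n^{1/2})$.

There are $O(\log(3n))$ other scales, each with $\lambda\lesssim\log(3n)$. Put $A=M^{1/2}$. Since $\|M\|_{\rm op}\le2L^2$, we have $A=\sum_m\Phi_m(M)$. Minkowski's inequality now yields

$$E\|\widehat A-A\|_2^2\lesssim\log^7(3n)\,W_n .$$

The vector $u=Ae_*$ has norm one, so $\|\widehat u-u\|\le2\|\widehat A-A\|_2$. On $[0,1]$, we have $\mu=Au$ and $G=A(I-u\otimes u)A$. Use $\widehat A(I-\widehat u\otimes\widehat u)$ and $A(I-u\otimes u)$, followed by restriction to $[0,1]$, as the factors in the definition of $d_W$. This gives $d_W(\widehat\mu,\widehat G)\lesssim\|\widehat A-A\|_2$ and proves the upper bound.

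*Lower bound.* Consider the Gaussian models with $\mu=0$ and $\sigma=1$, and any estimated law of finite risk. Given the training data, couple a curve $\check X$ from that law optimally with a true curve $X$ at covariate $z$. Take jointly measurable versions and set both equal to one at $*$. With $e=\check X-X$, the second moment kernel $\check M$ of the estimated law satisfies

$$\check M-M=E(X\otimes e)+E(e\otimes X)+E(e\otimes e),$$

where the expectations are over the coupling.

In setting (D), form $\widetilde\Sigma$ from $\check M$ by adding the known error variance to the diagonal entries at $t_1,\dots,t_{m+1}$. Almost surely, this matrix depends only on the estimated law and the times. Lemma A.4(i), with $\Delta_0=B=0$, and (A.1) give $\varrho^2\lesssim\sum_{j=1}^{m+1}Ee(t_j)^2$.

By Lemma A.4(ii), the resulting predictor has regret at most a constant times the Wasserstein risk. The constant does not depend on $m$. Lemma A.6 and (8) now bound the worst-case Wasserstein risk below by $c\sup_mR_m\ge cW_n/2$. □

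**Proof of Theorem 2.** Lemma A.6 is the lower bound, and (8) was proved above. If an active pair exists, Lemmas A.4(ii) and A.5 give $\operatorname{Reg}_m(\widehat X)\lesssim\lambda^5R_m$.

Otherwise, consider (6). Let $\mathbf X$ be the vector of values of $X_0$ at $t_1,\dots,t_{m+1}$. The error at $t_{m+1}$ is

$$-\{(I-\Pi)\mathbf X\}_{m+1}-\Pi_{m+1,m+1}\mathbf X_{m+1}+\sum_{j\le m}\Pi_{m+1,j}\sigma(t_j)\varepsilon_{0j}.$$

Lemma A.2(ii) gives $E|(I-\Pi)\mathbf X|^2\lesssim mr_m^{-a}$, and $\|\Pi\|_2^2\le qr_m$. By exchangeability of the times, the risk, and hence the regret, is at most

$$C(r_m^{-a}+r_m/m)\lesssim m^{-a/(a+1)} .$$

When no pair is active, this is $O(m\eta^2)=O(\lambda^3R_m)$, as required. □
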